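# The limits of term-by-term polynomial shrinkage of a multivariate normal mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** The James–Stein estimator of a $p$-variate normal mean can be improved by adding successive powers of $1/\|X\|^2$ to its shrinkage factor, each estimator dominating the preceding one. We ask how far this process can go. Under the balanced loss, which includes the quadratic loss, we give a necessary and sufficient condition for a step to be an improvement. We then show that the smallest risk at the origin is reached at degree $\lceil\sqrt{p/2-1}\,\rceil$. A process that reaches a degree of larger order than $\sqrt p$ gives a vanishing improvement, uniformly in the mean. The recursion behind the published coefficients stops at a degree close to $1.14\sqrt p$. Finally, for every $p\ge3$, the largest reduction of the quadratic risk that a log-convex correction can give, at any mean, is exactly $2(1-2/p)^{p/2}$. An explicit estimator dominating the James–Stein estimator attains this bound, and the polynomials of optimal degree attain its limit $2/e$.

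## 1 Introduction

Let $X\sim N_p(\theta,I_p)$ with $p\ge 3$. Since Stein [14] and James and Stein [5], it has been known that shrinkage improves on the maximum likelihood estimator $X$. The James–Stein estimator is itself inadmissible. It is dominated by its positive part (Baranchik [1]) and by a generalized Bayes estimator (Kubokawa [7, 8]). The positive part is dominated in turn by the estimators of Shao and Strawderman [13].

Another way to improve the James–Stein estimator is to add negative powers of $\|X\|$ to its shrinkage factor. This goes back to Li and Kuo [9] and to Guo and Pal [4], who obtained a sequence of successive improvements; see the account of Maruyama [10]. Benkhaled, Terbeche and Hamdaoui [2] considered integer powers of $1/\|X\|^2$ under the balanced loss of Zellner [16]. They computed coefficients up to degree four and concluded that raising the degree keeps improving the estimator.

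More recently, Maruyama and Takemura [11] gave a sufficient condition for domination that covers corrections of polynomial or logarithmic decay. In [12] they treated a family based on $q$-numbers, whose index must be at least of order $\sqrt p$ in their theorem. These results supply sufficient conditions. To our knowledge, the following question has not been considered.

*How much can be gained by improving the James–Stein estimator one term at a time, and at what degree should one stop?*

In this work, we answer this question. We call *gain* the reduction of the quadratic risk with respect to the James–Stein estimator. Under the balanced loss with weight $\omega$, it is multiplied by $(1-\omega)^2$. The James–Stein risk at the origin is $2$ in every dimension, and the gain of the positive part there tends to $1$ as $p\to\infty$. Our results are as follows.

- The best gain at the origin is a unimodal function of the degree. Its maximum is at degree $\lceil\sqrt{p/2-1}\,\rceil$, has a closed form, and needs at most two added terms.
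- If the degree is of smaller or larger order than $\sqrt p$, the gain tends to zero uniformly in $\theta$.
- The coefficients of [2] are the first terms of a greedy recursion. It stops at a degree of order $\sqrt p$, although the risk is finite up to degree about $p/4$. Its total gain at the origin is of order $p^{-1/2}$.
- No sequence of improvements by powers, even an infinite one with real exponents, reaches the gain $2(1-2/p)^{p/2}$ at any $\theta$. This number is the exact maximum over the larger class of log-convex corrections.

Section 2 collects some facts on the non-central chi-square distribution. Section 3 contains the main results, and Section 4 illustrates them numerically. A technical lemma is proved in the Appendix.

## 2 Preliminaries

Throughout, we put
$$n=\frac{p-2}{2},\qquad W=\frac{\|X\|^2}{2},\qquad \lambda=\frac{\|\theta\|^2}{2}.$$
The variable $W$ is a Poisson mixture of gamma variables, with density
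$$f_\theta(w)=e^{-\lambda-w}\sum_{j\ge0}\frac{\lambda^j\,w^{n+j}}{j!\,\Gamma(n+1+j)},\qquad w>0. \tag{1}$$
Let $K$ be Poisson with mean $\lambda$. For every real $k<n$, we have
$$E_\theta(W^{-k-1})=E\,\frac{\Gamma(n+K-k)}{\Gamma(n+K+1)}=M_k\,\pi_k(\lambda), \tag{2}$$
where
$$M_k=\frac{\Gamma(n-k)}{\Gamma(n+1)},\qquad \pi_k(\lambda)=E\prod_{i=1}^{K}\Big(1-\frac{k+1}{n+i}\Big).$$
The expectation is infinite for $k\ge n$. We have $\pi_k(0)=1$, and $0<\pi_k\le1$ for $0\le k<n$. For fixed $n$ and $k$, formula (2) also gives the usual equivalent
$$E_\theta(W^{-k-1})\sim\lambda^{-k-1}\qquad(\lambda\to\infty). \tag{3}$$

The next lemma is the classical monotone likelihood ratio argument. It is used in [11, 12] to reduce domination to domination at the origin.

**Lemma 2.1.** *Let $q$ be negative on $(0,w_0)$ and positive on $(w_0,\infty)$, with $q(W)$ integrable for every $\theta$. If $E_0\,q(W)\ge0$, then $E_\theta\, q(W)>0$ for all $\theta\ne0$.*

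**Proof.** By (1), $L=f_\theta/f_0$ is strictly increasing. Hence
$$E_\theta\, q(W)-L(w_0)E_0\,q(W)=E_0\big[q(W)(L(W)-L(w_0))\big]>0.\qquad\blacksquare$$

For integers $j,k\ge0$ with $j+k<n$, let
$$Q_{jk}=\frac{M_{j+k}}{nM_jM_k}=\prod_{i=1}^{j}\Big(1-\frac{k}{n-i}\Big)^{-1}.$$

**Lemma 2.2.**

*i) We have $Q_{jk}\ge e^{jk/n}$. For fixed $C$, we have $Q_{jk}=e^{jk/n}(1+O(n^{-1/2}))$ uniformly in $j,k\le C\sqrt n$.*

*ii) For $j\ge1$, the sequence $k\mapsto Q_{jk}$ is strictly convex, and $Q_{j,k-1}/Q_{jk}=1-j/(n-k)$.*

**Proof.** The logarithm of each factor is at least $k/n$, and it equals $k/n+O(1/n)$ in the stated range. It is also strictly convex in $k$. The ratio in ii) telescopes. ∎

## 3 Main results

We take the variance equal to one, since a known variance can be removed by scaling.

**Definition 3.1.** For $0\le\omega<1$, the risk under the balanced loss is
$$R_\omega(\delta,\theta)=E_\theta\big(\omega\|\delta-X\|^2+(1-\omega)\|\delta-\theta\|^2\big).$$
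To a measurable function $u$ on $(0,\infty)$, called a *correction*, we associate the estimator
$$\delta_u=X-(1-\omega)\,\frac{n-u(W)}{W}\,X .$$
The choice $u=0$ gives the James–Stein estimator $\delta_{JS}$ for this loss. The *gain* of $u$ is
$$G_\theta(u)=\frac{R_\omega(\delta_{JS},\theta)-R_\omega(\delta_u,\theta)}{(1-\omega)^2}.$$

The correction $cw^{-k}$ adds the term $(1-\omega)2^{k+1}c\,\|X\|^{-2(k+1)}X$ to the estimator. Thus a correction of degree $m$ in $1/w$ gives a shrinkage factor of degree $m+1$ in $1/\|X\|^2$.

We write
$$(u,v)_\theta=E_\theta\frac{u(W)v(W)}{W},\qquad |u|_\theta^2=(u,u)_\theta,\qquad \rho_\theta(w)=\frac{wf_\theta'(w)}{f_\theta(w)},$$
and we put
$$B_p=2\Big(1-\frac2p\Big)^{p/2}.$$
The sequence $B_p$ increases to $2/e$. The proof of the following lemma is in the Appendix.

**Lemma 3.2.** *Let $p\ge3$.*

*i) The function $\rho_\theta$ is concave, and $|\rho_\theta|_\theta<\infty$.*

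*ii) The function*
$$H_\theta(t)=\frac{2t^2\,(E_\theta e^{-tW})^2}{E_\theta(e^{-2tW}/W)},\qquad t>0,$$
*tends to $0$ as $t\to0$ and as $t\to\infty$. Moreover $H_\theta(t)\le B_p$, with equality if and only if $\theta=0$ and $t/(1+t)=\sqrt{2/p}$.*

### 3.1 Adding one term

The gain does not depend on $\omega$. This is the known correspondence between balanced and quadratic losses (Dey, Ghosh and Strawderman [3]). We use it in the following form.

**Proposition 3.3.** *The risk of $\delta_u$ at $\theta$ is finite if and only if $|u|_\theta<\infty$. In that case*
$$G_\theta(u)=4(u,\rho_\theta)_\theta-2|u|_\theta^2=2|\rho_\theta|_\theta^2-2|u-\rho_\theta|_\theta^2. \tag{4}$$
*For $k<n/2$ and $t>0$, we have*
$$(w^{-k},\rho_\theta)_\theta=kE_\theta(W^{-k-1}),\qquad (e^{-tw},\rho_\theta)_\theta=tE_\theta(e^{-tW}). \tag{5}$$

**Proof.** The estimator $\delta_{JS}$ has finite risk, and $E_\theta\|\delta_u-\delta_{JS}\|^2=2(1-\omega)^2|u|_\theta^2$. This proves the first assertion. For $\delta=X+(1-\omega)g(X)$, expanding the loss gives
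$$R_\omega(\delta,\theta)=(1-\omega)p+(1-\omega)^2E_\theta\big(\|g\|^2+2\langle X-\theta,g\rangle\big).$$
Taking $g=(u(W)-n)X/W$, we obtain
$$G_\theta(u)=E_\theta\,\frac{4u(W)\big(n-W+\tfrac12\langle\theta,X\rangle\big)-2u(W)^2}{W}.$$
In polar coordinates, $f_\theta(w)$ is proportional to $w^ne^{-w}$ times the average of $e^{\sqrt{2w}\langle\theta,\xi\rangle}$ over unit vectors $\xi$. Differentiation gives
$$\rho_\theta(w)=n-w+\tfrac12E_\theta(\langle\theta,X\rangle\mid W=w),$$
and (4) follows. Finally, $(v,\rho_\theta)_\theta=\int_0^\infty vf_\theta'\,dw$, so (5) is an integration by parts. ∎

For a finite sum $u(w)=\sum_ic_iw^{-k_i}$ with $k_i<n/2$, and for $k<n/2$, we put
$$A_u(k)=\sum_ic_i\frac{M_{k_i+k}}{M_k}.$$

**Proposition 3.4.** *Let $u=\sum_i c_iw^{-k_i}$ be a finite, possibly empty, sum with $c_i\ge0$ and $0<k_i<n/2$. Let $c$ and $k$ be real. Then $\delta_{u+cw^{-k}}$ dominates $\delta_u$ if and only if*
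$$0<k<\frac n2\qquad\text{and}\qquad 0<c\le\frac{2M_k}{M_{2k}}\big(k-A_u(k)\big). \tag{6}$$

**Proof.** We may assume $c\neq0$. Finite risk requires $k<n/2$. By (4) and (5), the increase of the gain is
$$D(\theta)=2c\,E_\theta\big[W^{-k-1}\big(2k-2u(W)-cW^{-k}\big)\big].$$
In particular,
$$D(0)=4cM_k\big(k-A_u(k)\big)-2c^2M_{2k}. \tag{7}$$

Suppose that $D\ge0$, and let $\lambda\to\infty$. If $k\le0$, then (3) gives $D(\theta)\sim-2c^2\lambda^{-2k-1}$, which is impossible. So $k>0$, and $D(\theta)\sim4ck\lambda^{-k-1}$ forces $c>0$. The upper bound in (6) is then the condition $D(0)\ge0$.

Conversely, suppose that (6) holds. The function $2k-2u(w)-cw^{-k}$ increases strictly from $-\infty$ to $2k$, and $D(0)\ge0$. By Lemma 2.1, $D(\theta)>0$ for all $\theta\ne0$. ∎

For $u=0$, the midpoint of the interval in (6) is the coefficient of Li and Kuo [9] and Guo and Pal [4]. The necessity in Proposition 3.4 has two consequences that we use below. Every added coefficient must be positive, and every added term shortens the intervals available to later terms.

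### 3.2 The optimal degree

**Definition 3.5.** A *chain of length $m$* is a sequence of corrections
$$u_0=0,\qquad u_k=u_{k-1}+c_kw^{-k}\quad(1\le k\le m),$$
with $c_m\ne0$, such that $\delta_{u_k}$ dominates $\delta_{u_{k-1}}$ whenever $c_k\ne0$. Its last estimator has degree $m+1$. We denote by $g_m$ the supremum of $G_0(u_m)$ over all chains of length $m$, and we put $g_0=0$.

By Proposition 3.4, all coefficients of a chain are nonnegative, and chains of length $m$ exist exactly when $m<n/2$. We therefore assume $p\ge7$ in this subsection and the next.

For $1\le m<n/2$, let
$$\mathcal C_m=\Big\{u=\sum_{j=1}^mc_jw^{-j}:\ c_j\ge0,\ A_u(m)\le m\Big\}.$$
This set is compact and convex, and $G_0$ is strictly concave. Hence $G_0$ has a unique maximizer $v_m$ on $\mathcal C_m$. For such polynomials we have $A_u(k)=n\sum_jc_jM_jQ_{jk}$. By Lemma 2.2, this is strictly convex in $k$ unless $u=0$.

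**Proposition 3.6.** *We have $g_m=G_0(v_m)$. The polynomial $v_m$ has one term, or two terms with consecutive exponents. If $j$ is the smallest index with $c_j>0$, then*
$$A_{v_m}(m)=m\qquad\text{and}\qquad A_{v_m}(k)\le k\quad(j\le k\le m). \tag{8}$$

**Proof.** By (7), $\partial G_0/\partial c_k=4M_k(k-A_u(k))$. The constraints are linear, so $v_m$ is characterized in $\mathcal C_m$ by the Karush–Kuhn–Tucker conditions. They state that there is $\eta\ge0$ with $\eta\,(m-A_{v_m}(m))=0$ and
$$A_{v_m}(k)+\eta A_{w^{-m}}(k)-k\ge0\quad(1\le k\le m),\qquad\text{with equality if }c_k>0. \tag{9}$$
If $A_{v_m}(m)<m$, then $\eta=0$ and (9) fails at $k=m$. Thus $A_{v_m}(m)=m$, and $v_m\ne0$.

The left side of (9) is a nonnegative, strictly convex sequence. It therefore has at most two zeros, and two zeros must be consecutive. Equality at $k=j$ gives $A_{v_m}(j)\le j$, and convexity gives (8).

Now consider any chain of length $m$. By (6), $A_{u_{m-1}}(m)<m$. Replace $c_m$ by the value that maximizes (7). This does not decrease $G_0$, and it makes $A_{u_m}(m)=m$. Hence $g_m\le G_0(v_m)$.

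Conversely, take $z=\gamma\sum_{k=1}^mw^{-k}$, with $\gamma>0$ so small that $A_z(k)\le k$ for $1\le k\le m$. For $0<\varepsilon<1$, let $u_k$ be the partial sums of $(1-\varepsilon)v_m+\varepsilon z$. All coefficients are positive. By (8), $A_{u_k}(k)\le k$ for every $k$, which implies (6). So $(u_k)$ is a chain, and letting $\varepsilon\to0$ gives $g_m\ge G_0(v_m)$. ∎

The proof shows that $g_m$ is unchanged if no degree may be skipped, as in [2].

**Theorem 3.7.** *Let $p\ge7$ and $1\le m<n/2$.*

*i) The difference $g_m-g_{m-1}$ is positive, zero or negative according as $m^2<n$, $m^2=n$ or $m^2>n$. Hence the gain at the origin is largest at degree $\lceil\sqrt{p/2-1}\,\rceil$. The next degree ties with it if $n$ is a perfect square, and there is no other tie.*

*ii) If $m^2<n$, put $\alpha=\max(0,m^2+m-n)$. Then*
$$v_m(w)=\alpha\frac{M_m}{M_{2m-1}}\,w^{-(m-1)}+(m-\alpha)\frac{M_m}{M_{2m}}\,w^{-m}. \tag{10}$$
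*This polynomial is the end of a chain of length $m$, and*
$$g_m=\frac{2\,\Gamma(n-m)^2}{\Gamma(n+1)\,\Gamma(n-2m)}\Big(m^2+\frac{\alpha^2}{n-2m}\Big). \tag{11}$$

*iii) As $p\to\infty$, we have $\max_mg_m\to2/e$.*

**Proof.** Let $v$ be the right side of (10), for the moment with any $\alpha\in[0,m)$. Then $A_v(m)=m$. For $m\ge2$, Lemma 2.2 ii) gives
$$A_v(m-1)=\frac{m(n-2m)+\alpha}{n-m}=m-1+\frac{n-m^2-m+\alpha}{n-m}. \tag{12}$$

*The case $m^2<n$.* The value of $\alpha$ in ii) lies in $[0,m)$, and it is zero when $m=1$. For $m\ge2$, formula (12) gives $A_v(m-1)\ge m-1$, with equality if $\alpha>0$. By convexity, $A_v(k)\ge k$ for all $k\le m$. Thus (9) holds with $\eta=0$, and $v=v_m$. Its partial sums form a chain, by (8) and (6).

Since $\eta=0$, the polynomial $v_m$ is the unique maximizer of $G_0$ among all sums $\sum_{j=1}^mc_jw^{-j}$ with $c_j\ge0$. Its last coefficient is positive, so $g_m>g_{m-1}$. The equalities in (9) give
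$$g_m=2\sum_kkc_kM_k=\frac{2M_m^2}{M_{2m}}\Big(\alpha(m-1)\frac{n-m}{n-2m}+m(m-\alpha)\Big).$$
When $\alpha>0$, we have $(m-1)(n-m)=m(n-2m)+\alpha$. This proves (11).

*The case $m^2\ge n$.* Here $m\ge2$. Suppose that the coefficient of $w^{-m}$ in $v_m$ is positive. Then (8) and (9) give $\eta=0$, and $v_m$ has the form (10) for some $\alpha\in[0,m)$. By (12), $A_{v_m}(m-1)<m-1$, which contradicts (9). So this coefficient is zero. Now (8) shows that $v_m\in\mathcal C_{m-1}$, whence $g_m\le g_{m-1}$.

If equality holds, then $v_m=v_{m-1}$ by uniqueness, and $A_{v_m}(k)=k$ at $k=m-1$ and $k=m$. Strict convexity gives $A_{v_m}(k)>k$ for $k<m-1$. By (8), $v_m$ is therefore a multiple of $w^{-(m-1)}$. Lemma 2.2 ii) then gives
$$\frac{m-1}{m}=1-\frac{m-1}{n-m},$$
that is, $m^2=n$. Conversely, if $m^2=n$, then $v_{m-1}$ has a single term by ii). The same ratio shows that $v_{m-1}\in\mathcal C_m$, so $g_m=g_{m-1}$.

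Finally, for $m=\lceil\sqrt n\,\rceil-1$, formula (11) gives $g_m=2m^2(1+O(1/n))/(nQ_{mm})$. This tends to $2/e$ by Lemma 2.2 i). ∎

When $\alpha=0$, the estimator defined by (10) belongs to the one-term family of Li and Kuo [9]. At the optimal degree, Theorem 3.7 then shows that no chain, with any number of terms, does better at the origin.

The next theorem shows that a high degree is harmful at every value of the mean.

**Theorem 3.8.** *Let $(u_k)$ be a chain of length $m$, and put $T=m/\sqrt n$. Then*
$$\sup_\theta G_\theta(u_m)\le8T^2 .$$
*If $T\ge e$, then also*
$$\sup_\theta G_\theta(u_m)\le32\Big(\frac{\log T}{T}\Big)^2 .$$
*In particular, a chain that reaches the largest degree with finite risk has gain $O((\log p)^2/p)$, uniformly in $\theta$.*

**Proof.** Put
$$a_j=\sqrt n\,c_jM_j,\qquad a=\sum_ja_j,\qquad s=\frac1a\sum_ja_j\frac{j}{\sqrt n}\le T.$$
By (2), (4) and (5),
$$G_\theta(u_m)\le4\sum_jjc_jM_j=4as .$$
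Since $Q_{jk}\ge1$,
$$0\le G_0(u_m)=4as-2\sum_{j,k}a_ja_kQ_{jk}\le4as-2a^2 .$$
Hence $a\le2s$, and $G_\theta(u_m)\le8s^2\le8T^2$.

Condition (6) for the last step implies $A_{u_m}(m)\le2m$, that is, $\sum_ja_jQ_{jm}\le2T$. By Lemma 2.2 i) and Jensen's inequality, $ae^{sT}\le2T$.

Let $T\ge e$. If $sT\le2\log T$, the bound $8s^2$ gives the result. Otherwise, since $xe^{-x}$ decreases for $x\ge1$,
$$4as\le8sTe^{-sT}\le\frac{16\log T}{T^2}\le32\Big(\frac{\log T}{T}\Big)^2.\qquad\blacksquare$$

Both bounds have the right order as $p\to\infty$. If $m/\sqrt n\to T<1$, then (11) gives $g_m\to2T^2e^{-T^2}$. If $m/\sqrt n\to T\ge e$, put $s=(\log T)/T$ and take a single term with $j/\sqrt n\to s$ and $a_j=s$. Then $a_jQ_{jm}\to\log T<T$, so this term eventually belongs to $\mathcal C_m$. Its gain at the origin tends to $s^2(4-2e^{s^2})\ge s^2$.

### 3.3 The greedy recursion

Suppose that each coefficient is chosen to maximize the immediate improvement (7). This defines $\hat u_k=\sum_{j\le k}\hat c_jw^{-j}$ by $A_{\hat u_k}(k)=k$, that is,
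$$\sum_{j=1}^k\hat c_j\,\Gamma(n-j-k)=k\,\Gamma(n-k),\qquad1\le k<n/2. \tag{13}$$
The first three solutions are
$$\hat c_1=n-2,\qquad \hat c_2=(n-4)^2,\qquad \hat c_3=(n-6)(n^2-12n+34).$$
After multiplication by $(1-\omega)2^{k+1}$, they become
$$2(1-\omega)(p-6),\qquad2(1-\omega)(p-10)^2,\qquad2(1-\omega)(p-14)(p^2-28p+188).$$
These are the constants $b$, $c$ and $d$ of [2]. The last one is negative for $p=15$ and $p=16$. By Proposition 3.4, the hypothesis $p>14$ in [2, Theorem 3.9] must therefore be replaced by $p\ge17$. We now show that such a change of sign occurs in every large dimension.

Let $N$ be the largest integer $k<n/2$ such that $\hat c_1,\dots,\hat c_k$ are all positive. Let $\beta$ be the unique continuous solution of the Volterra equation
$$\beta(t)=1-\int_0^ts\,e^{s(t-s)}\beta(s)\,ds,\qquad t\ge0. \tag{14}$$

**Theorem 3.9.**

*i) The sequence $\hat u_0,\dots,\hat u_N$ is a chain. No estimator $\delta_{\hat u_N+cw^{-k}}$, with $c$ real and $k$ an integer, dominates $\delta_{\hat u_N}$.*

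*ii) The function $\beta$ has a first zero $t_*>0$. As $p\to\infty$,*
$$N=t_*\sqrt n+O(1),\qquad G_0(\hat u_N)=\frac{2}{\sqrt n}\int_0^{t_*}\beta(t)^2e^{-t^2}\,dt+O\Big(\frac1n\Big).$$

*iii) If $p\to\infty$ and $\lambda/\sqrt n\to\mu\in(0,\infty)$, then*
$$G_\theta(\hat u_N)\to4\iint_{0<s<t<t_*}\beta(s)\beta(t)\,e^{st-s^2-t^2}\,e^{-\mu t}(1-e^{-\mu s})\,ds\,dt>0 .$$

**Proof.** i) For $k\le N$, the coefficient $\hat c_k$ is the midpoint of the interval (6), so the sequence is a chain. For $1\le k\le N$, we have $A_{\hat u_N}(k)\ge A_{\hat u_k}(k)=k$, with equality at $k=N$. If $N+1<n/2$, then $\hat c_{N+1}\le0$, which means $A_{\hat u_N}(N+1)\ge N+1$. By convexity, $A_{\hat u_N}(k)\ge k$ for all integers $1\le k<n/2$. Hence (6) cannot hold.

ii) The kernel in (14) is smooth, and so is $\beta$. If $t>0$ and $\beta>0$ on $[0,t)$, then
$$\beta'(t)=-t\beta(t)-\int_0^ts^2e^{s(t-s)}\beta(s)\,ds\le-\int_0^ts^2\beta(s)\,ds<0 .$$
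If $\beta$ stayed positive, its derivative would be bounded above by a negative constant on $[1,\infty)$, which is impossible. Thus $t_*$ exists, and $\beta'(t_*)<0$.

Put $\beta_k=\hat c_kM_{2k}/M_k$. Equation (13) reads $\sum_{j\le k}\beta_jQ_{jk}/Q_{jj}=k$. Subtracting the equation for $k-1$ and using Lemma 2.2 ii), we get
$$\beta_k=1-\sum_{j<k}\frac{j}{n-k}\,\frac{Q_{jk}}{Q_{jj}}\,\beta_j. \tag{15}$$
Let $h=n^{-1/2}$ and $t_k=kh$, and consider the indices with $t_k\le t_*+1$. By Lemma 2.2 i), the coefficient of $\beta_j$ in the sum is $h\,t_je^{t_j(t_k-t_j)}+O(h^2)$, uniformly. The corresponding Riemann sum for (14) has error $O(h)$. So the errors $e_k=\beta_k-\beta(t_k)$ satisfy
$$|e_k|\le Ch+Ch\sum_{j<k}|e_j|,$$
with $C$ independent of $n$. By induction, $|e_k|\le Ch(1+Ch)^{k-1}=O(h)$. Since $\beta$ is positive on $[0,t_*)$ and has a simple zero at $t_*$, it follows that $Nh=t_*+O(h)$.

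By (4), (5) and (13),
$$G_\theta(\hat u_N)=2\sum_{k\le N}\hat c_k^2M_{2k}(2\pi_k-\pi_{2k})+4\sum_{j<k\le N}\hat c_j\hat c_kM_{j+k}(\pi_k-\pi_{j+k}), \tag{16}$$
where $\pi_k=\pi_k(\lambda)$. For $j,k\le N$, we have
$$\hat c_j\hat c_kM_{j+k}=\frac{\beta_j\beta_kQ_{jk}}{nQ_{jj}Q_{kk}}=h^2\big(\beta(t_j)\beta(t_k)e^{t_jt_k-t_j^2-t_k^2}+O(h)\big).$$
At $\theta=0$, all $\pi_k$ equal one and the second sum in (16) vanishes. The first sum gives the stated expansion.

iii) In (2), $K/\sqrt n\to\mu$ in probability, and the product lies in $[0,1]$. Hence $\pi_k-e^{-\mu t_k}\to0$ uniformly in $k\le2N$. The first sum in (16) is $O(h)$, and the second converges to the stated integral. ∎

Thus the greedy recursion optimizes every step at the origin, and yet its total gain there tends to zero. The one or two terms of (10), at the optimal degree, gain $2/e$ in the limit.

### 3.4 Log-convex corrections

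We now allow real exponents and infinitely many steps. A sum of powers $w^{-k}$ with $k>0$ and positive coefficients is log-convex, so it suffices to bound the gain of log-convex corrections.

This class also contains the reciprocal of every positive concave function. For $\omega=0$, it therefore includes Stein's estimator $\big(1-(p-2)/(a+\|X\|^2)\big)X$ with $a>0$. It also includes the logarithmic estimator of [11], for which $u(w)=1/\big(\log(1+2w)+1/n\big)$.

**Theorem 3.10.** *Let $p\ge3$, and let $u:(0,\infty)\to(0,\infty)$ be log-convex. Then, for every $\theta$,*
$$G_\theta(u)\le B_p=2\Big(1-\frac2p\Big)^{p/2}.$$
*Equality holds if and only if $\theta=0$ and $u$ is the function*
$$u^\star(w)=nr(1+r)^n\exp\Big(-\frac{rw}{1-r}\Big),\qquad r=\sqrt{2/p}.$$
*The estimator $\delta_{u^\star}$ dominates $\delta_{JS}$.*

**Proof.** Fix $\theta$. We may assume $|u|_\theta<\infty$. We show that a single exponential does at least as well as $u$ at this $\theta$, by a sign-change argument of the type of Karlin and Novikoff [6].

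By (4) and (5), the maximum of $G_\theta(ce^{-tw})$ over $c$ is $H_\theta(t)$. It is attained at
$$c=\frac{tE_\theta(e^{-tW})}{E_\theta(e^{-2tW}/W)}>0. \tag{17}$$
By Lemma 3.2 ii), $H_\theta$ attains its maximum at some $t_0>0$. Let $v=c_0e^{-t_0w}$ be the corresponding correction, and put $\psi=v-\rho_\theta$. The derivatives of $|ce^{-tw}-\rho_\theta|_\theta^2$ in $c$ and $t$ vanish at $(c_0,t_0)$. Therefore
$$(\psi,\,Le^{-t_0w})_\theta=0\qquad\text{for every affine function }L. \tag{18}$$

By Lemma 3.2 i), $\psi$ is strictly convex. If it changed sign at most once, some nonzero affine $L$ would satisfy $L\psi\ge0$, contradicting (18). So $\psi$ has exactly two zeros $w_1<w_2$. It is negative between them and positive outside.

The function $q(w)=u(w)e^{t_0w}$ is log-convex, hence convex. Let $L$ be the affine function equal to $q$ at $w_1$ and $w_2$. Then $(q-L)\psi\ge0$ everywhere, and (18) gives $(\psi,u)_\theta\ge0$. It also gives $(\psi,v)_\theta=0$. Consequently,
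$$|u-\rho_\theta|_\theta^2=|u-v|_\theta^2+2(\psi,u)_\theta+|\psi|_\theta^2\ge|u-v|_\theta^2+|\psi|_\theta^2 .$$
By (4),
$$G_\theta(u)\le H_\theta(t_0)-2|u-v|_\theta^2 .$$
Lemma 3.2 ii) now proves the bound. Equality holds exactly when $\theta=0$, $t_0=r/(1-r)$ and $u=v$. In this case, (17) gives
$$c_0=nt_0(1+2t_0)^n(1+t_0)^{-n-1}=nr(1+r)^n .$$

Finally, with $t_0=r/(1-r)$ and for any $\theta$,
$$G_\theta(u^\star)=2E_\theta\Big[\frac{u^\star(W)}{W}\big(2t_0W-u^\star(W)\big)\Big].$$
The last factor increases strictly from a negative value to $+\infty$, and $G_0(u^\star)=B_p>0$. Lemma 2.1 gives the domination. ∎

**Corollary 3.11.** *Let $u_0=0$ and $u_i=u_{i-1}+c_iw^{-k_i}$ be a finite or infinite sequence, with arbitrary real $c_i$ and $k_i$, such that each $\delta_{u_i}$ dominates $\delta_{u_{i-1}}$. Then $\sup_iG_\theta(u_i)<B_p<2/e$ for every $\theta$. The constant $2/e$ cannot be lowered uniformly in $p$.*

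**Proof.** By Proposition 3.4 and induction, $c_i>0$ and $0<k_i<n/2$. Thus $u_i$ increases to a limit $u$. Since $G_\theta(u_i)\ge0$, formula (4) gives $|u_i|_\theta\le2|\rho_\theta|_\theta$. By monotone convergence, $|u|_\theta<\infty$. As $u$ is nonincreasing, it is finite everywhere, and it is log-convex.

By dominated convergence, $G_\theta(u_i)$ increases to $G_\theta(u)$. The function $u$ is unbounded near zero, so $u\ne u^\star$, and Theorem 3.10 gives the strict inequality. The last assertion follows from Theorem 3.7 iii). ∎

For comparison, take $\omega=0$. The positive-part estimator has correction $\max(n-w,0)$. This is the nonnegative function closest to $\rho_0(w)=n-w$. By (4), its gain at the origin exceeds $B_p$ for every $p$. That gain equals $(2/n)E[\max(n-V,0)^2]$, where $V$ is gamma with shape $n$, and it tends to $1$. Term-by-term improvement therefore recovers at best a fraction $2/e$ of it in high dimension.

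## 4 Numerical results

Table 1 is obtained from the exact formulas (11), (15) and (16). Its first four dimensions are those of the tables in [2]. Under the balanced loss, the reduction of the risk is the gain multiplied by $(1-\omega)^2$.

**Table 1.** Degrees in $1/\|X\|^2$ and gains at $\theta=0$.

| $p$ | Largest degree with finite risk | Last greedy degree | Greedy gain | Optimal degree | Optimal gain | $B_p$ |
|---|---|---|---|---|---|---|
| 14 | 3 | 3 | 0.311 | 3 | 0.400 | 0.680 |
| 18 | 4 | 4 | 0.291 | 3 | 0.476 | 0.693 |
| 20 | 5 | 4 | 0.282 | 3 | 0.476 | 0.697 |
| 24 | 6 | 4 | 0.266 | 4 | 0.488 | 0.704 |
| 52 | 13 | 7 | 0.199 | 5 | 0.584 | 0.721 |

For $p=52$, a single term of degree five gains almost three times as much as the six greedy terms together.

A truncated power series solution of (14) gives $t_*\approx1.62$ and $\int_0^{t_*}\beta(t)^2e^{-t^2}dt\approx0.60$. For large $p$, the greedy recursion thus stops near degree $1.14\sqrt p$, with a gain of about $1.7/\sqrt p$ at the origin. These decimal values are not used in the proofs.

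## 5 Appendix

**Proof of Lemma 3.2.** i) Let $z_1<z_2<\cdots$ be the positive zeros of the Bessel function $J_n$. We use the classical product (Watson [15, §15.41])
$$J_n(z)=\frac{(z/2)^n}{\Gamma(n+1)}\prod_{i\ge1}\Big(1-\frac{z^2}{z_i^2}\Big),\qquad\sum_iz_i^{-2}<\infty .$$
Taking $z^2=-4\lambda w$ and comparing the power series of $J_n$ with (1), we get
$$f_\theta(w)=\frac{e^{-\lambda-w}w^n}{\Gamma(n+1)}\prod_{i\ge1}\Big(1+\frac{4\lambda w}{z_i^2}\Big),\qquad \rho_\theta(w)=n-w+\sum_{i\ge1}\frac{4\lambda w}{z_i^2+4\lambda w}.$$
Each term of the last series is concave. The absolute value of $\rho_\theta$ is bounded by an affine function of $w$, so $|\rho_\theta|_\theta<\infty$.

ii) Put
$$r=\frac{t}{1+t},\qquad x=\frac{\lambda}{1+2t},\qquad\kappa=\frac{2t^2}{1+t}=\frac{2r^2}{1-r}.$$
Let $K'$ be Poisson with mean $x$. From (1) and Jensen's inequality,
$$E_\theta e^{-tW}=(1+t)^{-n-1}e^{-\lambda r},$$
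$$E_\theta\frac{e^{-2tW}}{W}=(1+2t)^{-n}e^{-2tx}\,E\frac1{n+K'}\ge\frac{(1+2t)^{-n}e^{-2tx}}{n+x}.$$
Since $(1+2t)/(1+t)^2=1-r^2$, it follows that
$$H_\theta(t)\le2r^2(1-r^2)^n(n+x)e^{-\kappa x}, \tag{19}$$
with equality when $\theta=0$. As $x\le\lambda$, this proves the two limits.

The function $2nr^2(1-r^2)^n$ has maximum $B_p$ on $(0,1)$, attained only at $r^2=1/(n+1)=2/p$. This settles the case $\theta=0$.

Let now $\theta\ne0$, so that $x>0$. Since $\kappa$ increases from $0$ to $\infty$ with $r$, there is a unique $r_0\in(0,1)$ at which $n\kappa=1$. If $r\ge r_0$, then $(n+x)e^{-\kappa x}<n$, and (19) gives $H_\theta(t)<B_p$.

If $r<r_0$, we maximize over $x$ and get $(n+x)e^{-\kappa x}\le e^{n\kappa-1}/\kappa$. Hence
$$H_\theta(t)\le F(r):=(1-r)(1-r^2)^n\exp\Big(\frac{2nr^2}{1-r}-1\Big).$$
Since $n\ge1/2$,
$$(\log F)''(r)=\frac{4n}{(1-r)^3}-\frac{n+1}{(1-r)^2}-\frac{n}{(1+r)^2}\ge\frac{2n-1}{(1-r)^2}\ge0 .$$
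So $F$ is convex on $[0,r_0]$. At the endpoints,
$$F(0)=e^{-1}<2\cdot3^{-3/2}=B_3\le B_p,\qquad F(r_0)=2nr_0^2(1-r_0^2)^n\le B_p .$$
Therefore $F(r)<B_p$ for $r<r_0$, which completes the proof. ∎

## Conclusion

We determined how far the James–Stein estimator can be improved one power at a time. Every step must have a positive coefficient, and it restricts all later steps. As a result, the best degree for the risk at the origin is $\lceil\sqrt{p/2-1}\,\rceil$, and much longer chains give almost no improvement at any mean. Over all log-convex corrections, the largest gain is exactly $2(1-2/p)^{p/2}$, and a single exponential attains it.

These bounds do not cover polynomials with coefficients of both signs, which cannot be reached from the James–Stein estimator by one-term improvements. It would be of interest to find the corresponding optimal degree and constant when the variance is unknown.
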